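# Dynamic Triggering Mechanisms with a Negative Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard's dynamic event triggering mechanism gives up a fraction $\sigma\in(0,1)$ of the Lyapunov decrease of the continuous-time loop. For linear systems without disturbances, we ask whether $\sigma$ can be zero or negative. Under nondegeneracy assumptions, we show that the answer is decided by a sharp threshold on $\lambda+1/(2\theta)$, where $\lambda$ and $\theta$ are the other design parameters. When the dominant closed-loop pole is simple and satisfies an explicit inequality, and no open-loop pole has the same real part, a small negative $\sigma$ gives a minimum inter-execution time and strictly faster convergence than continuous feedback with the same gain. For a simple dominant pole, we also compute to first order in $h$ the best decay rate over all schedules with inter-execution times at most $h$. When this first-order gain is positive, the mechanism with a time-out attains any prescribed fraction of it below one.

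## 1. Introduction

An event-triggered controller is usually designed to imitate an "ideal" loop in which the input is updated continuously. The event triggering mechanism (ETM) lets the sampling error cancel a fraction $\sigma$ of the decrease of a Lyapunov function, and this margin keeps the executions apart [10]. The dynamic ETM of Girard [2] enforces the margin only on average, by means of an internal variable $\eta$. In both cases the guaranteed decay rate is $1-\sigma$ times the ideal one.

The linear version of Girard's ETM has a particular feature. It records the *signed* effect of the sampling error, so $\eta$ is credited whenever an outdated input does better than a fresh one. We ask whether these credits can replace the margin, and whether they can even pay for $\sigma<0$. We prove three results.

- Under nondegeneracy assumptions, small negative margins are possible if $\lambda+1/(2\theta)<2\mu_*$, and not if the reverse strict inequality holds (Theorem 3). Here $\mu_*$ is the decay rate of the slowest closed-loop mode on which short holds are always harmful. The initial value of $\eta$ may be an arbitrarily small fixed fraction of the Lyapunov function.
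- If the dominant pole is simple, a short hold is helpful somewhere on its mode, and no open-loop pole has the same real part, then the ETM with $\sigma<0$ converges faster than the ideal loop (Theorem 5). For one input and a complex dominant pair, the second condition fails only when the derivative of the pole with respect to an input delay is real and nonnegative.
- For a simple dominant pole with decay rate $\mu$, the best rate achievable with inter-execution times at most $h$ is $\mu+c_*h+o(h)$, with $c_*$ explicit. For $0<c<c_*$ and small $h$, the ETM with time-out $h$ achieves $\mu+ch$ (Theorem 6).

The closest results known to us stay below the ideal rate. Ong and Cortés [5] interpret $\eta$ as a performance residual, and require the prescribed rate to be strictly smaller than that certified for the ideal loop. The dwell-time bound of Proskurnikov and Mazo [7] vanishes as the two rates meet. Seyboth et al. [9] and Baloul et al. [1, Theorem 1.6(ii)] dispense with a relative margin by using a threshold that decays more slowly than the ideal loop. We know of no earlier analysis of $\sigma<0$.

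It is known that a delay can speed up some linear systems [4], and stabilizing state-dependent schedules have been designed by LMI methods [3]. Small-threshold expansions for planar static ETM appear in [6]. Our proofs use the exponential lower bound on $\eta$ found in [12], the idea of robust permanence from population dynamics [8], and Ważewski's retract argument [11].

Section 2 establishes the threshold, Section 3 studies decay rates, and Section 4 gives examples. The two longer proofs are in the appendix.

*Notation.* We write $a^-=\max(0,-a)$ for a real number $a$, and $p(t^-)$ for a left limit. The letter $C$ denotes positive constants that may change from line to line.

## 2. Triggering Mechanisms with a Negative Margin

Consider $\dot x=Ax+Bu$, $x\in\mathbb R^n$, with $u(t)=Kx(t_i)$ on $[t_i,t_{i+1})$ and $t_0=0$. We call these intervals *holds*. With $e(t)=x(t_i)-x(t)$,

$$\dot x=Fx+Ge,\qquad F=A+BK,\quad G=BK. \tag{1}$$

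We assume $F^\top P+PF=-Q$ with $P>0$ and $\kappa P\le Q\le\chi P$, where $\kappa>0$. Set

$$V=x^\top Px,\qquad q=x^\top Qx,\qquad p=2x^\top PGe,$$

so that $\dot V=-q+p$.

### 2.1. The mechanism

For $\lambda,\theta>0$ and $\eta(0)>0$, the dynamic ETM of [2, Section 3] is

$$\dot\eta=-\lambda\eta+\sigma q-p,\qquad b=\eta/\theta+\sigma q, \tag{2}$$

$$t_{i+1}=\inf\{t>t_i:\ p(t^-)\ge b(t)\}. \tag{3}$$

From now on $\sigma\le0$. A solution is *blocked* at $t_i$ if $b(t_i)\le0$, since the triggering condition then holds even with $e=0$. It is *complete* if it is never blocked and its execution times do not accumulate. The static ETM, for which $b=\sigma q$, is blocked at once.

The effect of a short hold is described by the quadratic form

$$g(x)=-2x^\top PGFx .$$

Let $s=t-t_i$. We have $\dot e=-Fx-Ge$ and $x(t)=(I+O(s))x(t_i)$. Hence there is $s_0>0$ such that, during a hold and for $s\le s_0$,

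$$\|e\|=O(s\|x\|),\qquad \dot p=g(x)+O(sV),\qquad p=s\,g(x)+O(s^2V), \tag{4}$$

with constants depending only on $A,G,P$.

As in [2], let $W=V+\eta$. We shall follow the ratio $\rho=\eta/W$.

**Lemma 1.** *Let $\Lambda=\lambda+1/\theta$. Along every solution,*

$$\dot W=-(1-\sigma)q-\lambda\eta,\qquad \dot\eta\ge-\Lambda\eta . \tag{5}$$

*Thus $\eta>0$, $W$ decreases, and $e^{\Lambda t}\rho(t)$ is nondecreasing. Moreover, for each $r>0$ there is $\tau>0$ such that, if $2\theta\chi|\sigma|\le r\le\rho(t_i)$, then the solution is not blocked at $t_i$ and $t_{i+1}-t_i\ge\tau$.*

*Proof.* The relations (5) follow from (2) and $p\le b$. During the hold, for $s\le\min(s_0,\Lambda^{-1}\ln\frac43)$, we have $\eta\ge\frac34rW(t_i)$ and $|\sigma|q\le rW(t_i)/(2\theta)$. Therefore $b\ge rW(t_i)/(4\theta)$, whereas $p\le CsW(t_i)$ by (4). This gives $\tau$. ∎

If $\lambda\ge(1-\sigma)\kappa$, then (5) gives

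$$V(x(t))\le W(0)\,e^{-(1+|\sigma|)\kappa t}. \tag{6}$$

The difficulty is thus to keep the solutions complete and the executions apart.

**Definition 1.** The pair $(\lambda,\theta)$ *admits a negative margin* if, for every $r\in(0,1)$, there are $\sigma_0,\tau>0$ with the following property. For all $\sigma\in[-\sigma_0,0]$, every solution with $\rho(0)\ge r$ is complete and satisfies $t_{i+1}-t_i\ge\tau$ for all $i$.

For $x(0)\neq 0$, this covers the initialization $\eta(0)=\varepsilon V(x(0))$ with any fixed $\varepsilon>0$.

### 2.2. Obstructions to a negative margin

The next lemma shows that failure is always witnessed by a trajectory of the free plant or of the ideal loop.

**Lemma 2.** *Let $(\lambda_k,\theta_k)$ be a sequence of pairs, none of which admits a negative margin. Suppose that $\Lambda=\limsup(\lambda_k+1/\theta_k)$ is finite, and let $\Lambda'=\limsup(\lambda_k+1/(2\theta_k))$. Then there is a curve $x:[0,\infty)\to\mathbb R^n$ with*

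$$V(x(0))=1,\qquad \tfrac{d}{dt}V(x)=-q(x),\qquad V(x(t))\ge e^{-\Lambda t}, \tag{7}$$

*for which one of the following holds.*

*(a) On some open interval, $x$ coincides with a nonzero solution $y$ of $\dot y=Ay$ such that $y^\top PGy\equiv0$ on $\mathbb R$.*

*(b) $\dot x=Fx$ and $g(x(t))\ge0$ for all $t\ge0$. If in addition $g(x(t))>0$ for all large $t$, then $\liminf_{t\to\infty}e^{\Lambda't}V(x(t))>0$.*

*Proof.* Write $\Lambda_k=\lambda_k+1/\theta_k$.

*Step 1: long intervals without recovery.* For each $k$, there are $\sigma_k\le0$, a solution, and a time $s_k$ such that the solution is defined on $[s_k,s_k+k]$ and, with $r_k=\rho_k(s_k)$,

$$\rho_k\le r_k\le 1/k\ \text{ on }[s_k,s_k+k],\qquad \theta_k|\sigma_k|\le r_k/k. \tag{8}$$

Suppose not. Given $r\in(0,1)$, put $r'=\min(r,1/k)$ and $r''=r'e^{-k\Lambda_k}$. Take $\theta_k|\sigma|\le\min(r'/k,\,r''/(2\chi))$ and $\rho(0)\ge r$. If $\rho(t)<r''$ at some time, the last earlier time with $\rho=r'$ precedes $t$ by more than $k$, by Lemma 1. That time would satisfy (8). Hence $\rho\ge r''$ throughout, and Lemma 1 shows that $(\lambda_k,\theta_k)$ admits a negative margin, a contradiction.

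*Step 2: compactness.* Translate $s_k$ to $0$, and use the symmetry $(x,\eta)\mapsto(\alpha x,\alpha^2\eta)$ to arrange $W_k(0)=1$. On $[0,k]$,

$$r_ke^{-\Lambda_kt}\le\eta_k\le r_k,\qquad \eta_k/r_k\le W_k\le1. \tag{9}$$

The held terms $f_k=Gx_k(t_i)$ are bounded uniformly in $k$. This is clear for $t_i\ge0$. For the hold in progress at time $0$, the inequality $\dot W_k\ge-CW_k$ bounds $x_k$ on $[\max(t_i,-1),0]$. This suffices if $t_i\ge-1$. Otherwise we use

$$f_k=x_k(0)-x_k(-1)-\int_{-1}^0Ax_k\,dt .$$

The $x_k$ are therefore uniformly Lipschitz, and a subsequence converges locally uniformly to a curve $x$. Since $\eta_k\to0$ and $\sigma_k\to0$, relations (5) and (9) give (7).

*Step 3: long holds.* Suppose that some open interval in $(0,\infty)$ contains no execution time for infinitely many $k$. Then $\dot x=Ax+f$ there, for a constant $f$. Extend this piece of $x$ to a solution $y$ of the same equation on $\mathbb R$. By analyticity, $\frac{d}{dt}V(y)=-q(y)$ on $\mathbb R$. Hence $y(t)\to0$ as $t\to\infty$, which forces $f=0$. Since $A=F-G$, we also have $\frac d{dt}V(y)=-q(y)-2y^\top PGy$. This gives (a).

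*Step 4: short holds.* Otherwise the lengths of the holds tend to zero, locally uniformly on $(0,\infty)$. Then $e_k\to0$ and $\dot x=Fx$. By (8) and (9), $|\sigma_k|q_k=o(\eta_k/\theta_k)$ on bounded intervals, so $b_k>0$ there for large $k$.

If $g(x(t))<0$ for some $t>0$, then (4) shows that, for large $k$, the hold containing $t$ ends with $p_k<0<b_k$. This contradicts (3). Thus $g(x(t))\ge0$.

Finally, suppose that $g(x(t))>0$ for $t\ge T_1>0$, and fix $T_2>T_1$. Consider a hold of length $\tau$ meeting $[T_1,T_2]$. For large $k$, (4) shows that $p_k\ge0$ on it, so that $\eta_k$ decreases, and that

$$\int_{t_i}^{t_{i+1}}p_k\,dt=\Big(\frac12+o(1)\Big)\tau\,p_k(t_{i+1}^-)\le\Big(\frac12+o(1)\Big)\frac{\tau\,\eta_k(t_i)}{\theta_k}.$$

The $o(1)$ is uniform over these holds. By (2), $\eta_k(t_{i+1})\ge\eta_k(t_i)e^{-(\Lambda'+o(1))\tau}$. Multiplying these inequalities and using (9), we obtain $V(x(T_2))\ge e^{-\Lambda T_1}e^{-\Lambda'(T_2-T_1)}$. This proves (b). ∎

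### 2.3. Choice of parameters

We call *modes* of $F$ its real eigenlines and the real invariant planes of its conjugate pairs of eigenvalues. For a mode $E_j$, let $-\mu_j$ be the real part of its eigenvalues, and set

$$m_j=\min\{g(x):x\in E_j,\ V(x)=1\},\qquad \mu_*=\min\{\mu_j:m_j>0\},$$

with $\min\emptyset=+\infty$. We use three nondegeneracy assumptions.

- **(H1)** The eigenvalues of $F$ are simple, and the $\mu_j$ are distinct.
- **(H2)** $m_j\ne0$ for all $j$.
- **(H3)** $y^\top PGy$ does not vanish identically along any nonzero solution of $\dot y=Ay$.

A solution violating (H3) satisfies $\dot V=-q$. Hence (H3) is automatic when $A$ has no eigenvalue with negative real part.

**Theorem 3.** *Assume (H1)–(H3).*

1. *If $\lambda+\frac1{2\theta}<2\mu_*$, then $(\lambda,\theta)$ admits a negative margin.*
2. *If $\lambda+\frac1{2\theta}>2\mu_*$, it does not. More precisely, let $r>0$ be small enough. For every $\sigma<0$, some solution with $\rho(0)=r$ is not complete. For $\sigma=0$, some solution with $\rho(0)=r$ has inter-execution times tending to zero.*

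*Proof.* Part 2 is proved in the appendix. For part 1, suppose the contrary and apply Lemma 2 to the constant sequence $(\lambda,\theta)$. Assumption (H3) excludes case (a).

In case (b), let $E_j$ be the slowest mode on which $x(0)$ has a nonzero component. By (H1), $e^{\mu_jt}x(t)$ is asymptotic to a periodic or constant curve in $E_j\setminus\{0\}$ that meets every line of $E_j$. Hence $m_j\ge0$, and $m_j>0$ by (H2). It follows that $g(x(t))>0$ for large $t$. Since $V(x(t))=O(e^{-2\mu_jt})$, Lemma 2 gives $\lambda+\frac1{2\theta}\ge2\mu_j\ge2\mu_*$, a contradiction. ∎

From a given state, decreasing $\theta$ postpones the next execution [2, Remark 2]. Theorem 3 shows an opposite effect in the long run. When $\mu_*$ is finite, a small $\theta$ spends $\eta$ too quickly.

For linear-quadratic regulators, no restriction on the parameters is needed.

**Proposition 4.** *Let $K=-R^{-1}B^\top P$ with $R>0$, and let $(K,A)$ be observable. Then every pair $(\lambda,\theta)$ admits a negative margin.*

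*Proof.* We exclude both cases of Lemma 2. In case (a), $y^\top PGy=-(Ky)^\top R\,Ky$ vanishes, contradicting observability. In case (b), $g(x)=\frac d{dt}\big[(Kx)^\top R\,Kx\big]$. The bracket is nonnegative, nondecreasing, and tends to zero. Thus $Kx\equiv0$, which again contradicts observability. ∎

## 3. Convergence Faster than the Ideal Loop

With a conservative Lyapunov function, (6) need not improve on the true rate of the ideal loop. We now choose $V$ so that it does. In place of (H1)–(H3), we assume:

- **(D)** $F$ has a simple eigenvalue $\zeta=-\mu+\mathrm i\omega$, with $\mu>0$ and $\omega\ge0$. All eigenvalues other than $\zeta,\bar\zeta$ have real part less than $-\mu$.

Let $Fv=\zeta v$, $\ell F=\zeta\ell$ and $\ell v=1$, with $v,\ell$ real if $\omega=0$. Let $E$ be the mode of $\zeta$. Write $z=\ell x$, and let $x'$ be the component of $x$ in the $F$-invariant complement of $E$. By (D), there are $\delta_0>0$ and a positive definite quadratic form $U(x')$ that decays at rate at least $2(\mu+\delta_0)$ along the ideal loop. We take

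$$V=|z|^2+U(x'),\qquad\text{so that}\qquad q=2\mu V+D,\quad 2\delta_0U\le D\le CU. \tag{10}$$

Then $\kappa=2\mu$ is the exact decay rate of $V$ in the ideal loop.

Define

$$d=-\zeta\,\ell Gv,\qquad \tilde d=-\bar\zeta\,\ell G\bar v\ \text{ if }\omega>0,\qquad \tilde d=0\ \text{ if }\omega=0 .$$

The number $d$ is the derivative of the pole $\zeta$ with respect to a small input delay. On $E$ we have $x=zv+\bar z\bar v$ if $\omega>0$, and $x=zv$ if $\omega=0$. With $\varphi=\arg z$, this gives

$$\frac{g(x)}{V(x)}=\gamma(\varphi):=2\operatorname{Re}\big(d+\tilde d\,e^{-2\mathrm i\varphi}\big),\qquad x\in E\setminus\{0\}.$$

The mean value of $\gamma^-$ is $4c_*$, where

$$c_*=\frac1{4\pi}\int_0^{2\pi}\max\big(0,\ |\tilde d|\cos\varphi-\operatorname{Re}d\big)\,d\varphi . \tag{11}$$

In particular, $c_*>0$ if and only if $\operatorname{Re}d<|\tilde d|$.

For a single input and $\omega>0$, we have $|\tilde d|=|d|$. With $\psi=|\arg d|\in[0,\pi]$, formula (11) becomes

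$$c_*=\frac{|d|}{2\pi}(\sin\psi-\psi\cos\psi). \tag{12}$$

This is positive unless $d\in[0,\infty)$.

### 3.1. Decay rate

**Theorem 5.** *Assume (D) and $c_*>0$, and suppose that $A$ has no eigenvalue with real part $-\mu$. Choose $V$ as in (10). Then there is $\delta>0$ such that every pair with $\lambda+1/\theta\le2\mu+\delta$ admits a negative margin.*

*In particular, fix such a pair with $\lambda>2\mu$, and fix $\varepsilon>0$. For all sufficiently small $\sigma<0$, the solutions of (1)–(3) with $x(0)\neq0$ and $\eta(0)=\varepsilon V(x(0))$ have a common minimum inter-execution time and satisfy*

$$V(x(t))\le(1+\varepsilon)\,V(x(0))\,e^{-2(1+|\sigma|)\mu t}.$$

*Proof.* If no such $\delta$ exists, Lemma 2 applies with $\Lambda\le2\mu$. By (7) and (10), $\dot V=-2\mu V-D$ and $V(x(t))\ge e^{-2\mu t}$. Hence $D\equiv0$, so $x(t)\in E$ and $V(x(t))=e^{-2\mu t}$.

In case (a), analyticity gives $V(y(t))=e^{-2\mu t}$ for all $t$. Then $-\mu$ is the real part of an eigenvalue of $A$, which is excluded. In case (b), $x(t)$ meets every line of $E$, so $\gamma\ge0$. This contradicts $c_*>0$.

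The final estimate is (6), since $\lambda\ge2(1-\sigma)\mu$ for small $|\sigma|$. ∎

### 3.2. Optimal decay rate

The margin in Theorem 5 comes from compactness and is not explicit. To obtain a quantitative result, we add a time-out $h$:

$$t_{i+1}=\min\big(t_i+h,\ \inf\{t>t_i:\ p(t^-)\ge b(t)\}\big). \tag{13}$$

We compare this rule with all *$h$-schedules*, meaning increasing sequences $t_i\to\infty$ with $t_{i+1}-t_i\le h$. These may depend on the initial state in any way, and need not have a minimum inter-execution time. Let $\mu(h)$ be the supremum of the rates $\nu$ such that every initial state has an $h$-schedule with $x(t)=O(e^{-\nu t})$.

**Theorem 6.** *Assume (D), and choose $V$ as in (10).*

1. *There are $C,h_0>0$ such that, for $h\le h_0$, every $h$-schedule and every initial state with $U\le|z|^2$ satisfy*
$$V(x(t))\ge C^{-1}V(x(0))\,e^{-2(\mu+c_*h+Ch^2)t}.$$
2. *Let $0<c<c_*$. There are $\theta,C,h_0>0$ with the following property. For $h\le h_0$, use (13) with*
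$$\sigma=-ch/\mu,\qquad \lambda=(1-\sigma)\kappa=2(\mu+ch).$$
*Then every solution with $\rho(0)\ge Ch$ is complete, has inter-execution times in $[h/C,h]$, and satisfies $V(x(t))\le W(0)e^{-2(\mu+ch)t}$.*

*Consequently, $\mu(h)=\mu+c_*h+o(h)$ as $h\to0$.*

The proof is in the appendix.

For comparison, one hold of length $\tau$ has transition matrix

$$M(\tau)=e^{F\tau}-\tfrac12\tau^2GF+O(\tau^3).$$

Periodic sampling therefore has decay rate $\mu-\frac\tau2\operatorname{Re}d+O(\tau^2)$. When $0<\operatorname{Re}d<|\tilde d|$, every sufficiently small period slows the loop down, whereas the dynamic ETM speeds it up.

**Remark 1.** If $n=2$ and $\omega>0$, then $D=0$, and the term $\sigma q$ in part 2 equals $-2chV$. Written in this way, the ETM makes sense for every real $\mu$. The proof of part 2 remains valid, because it uses $\mu>0$ only to control terms containing $D$. Its constants are uniform over compact families of such loops on which $c_*>c$.

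## 4. Examples

### 4.1. Girard's example

The example of [2] has

$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}1&-4\end{bmatrix},\quad P=\begin{bmatrix}1&1/4\\1/4&1\end{bmatrix}.$$

The eigenvalues of $A$ are $1$ and $2$, so (H3) holds. The only mode of $F$ is the whole plane, on which $g(x)=-2(x_1/4+x_2)(4x_1+5x_2)$ is indefinite. Thus $\mu_*=\infty$, and every pair $(\lambda,\theta)$ admits a negative margin.

Here $\zeta=(-1+\mathrm i\sqrt3)/2$ and $d=(-5+\mathrm i\sqrt3)/2$, so $c_*>0$. Replacing the off-diagonal entries of $P$ by $1/2$ gives $Q=P$, which is the form (10). By Theorem 5, the rule (3) can then be tuned to converge faster than the ideal loop.

The threshold can also be finite. For $\dot x=-2x+u$, $K=1$ and $P=1$, we have $g(x)=2x^2$, and the condition in Theorem 3 is $\lambda+1/(2\theta)<2$.

### 4.2. A gain that no fixed schedule makes stabilizing

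Consider

$$\dot x_1=x_2,\qquad \dot x_2=x_2+u,\qquad K=\begin{bmatrix}-1&-a\end{bmatrix},\qquad 0\le a\le\tfrac32 .$$

The ideal loop has complex poles with $\mu=(a-1)/2$. It is unstable for $a<1$.

**Proposition 7.** *For every state-independent sequence of execution times without accumulation, the transition matrix satisfies $\|\Phi(t)\|\ge e^{-\mu t}$. However, there are $\delta,\nu,\tau,C>0$ such that, for $|a-1|\le\delta$, the ETM of Remark 1 can be tuned to give*

$$\|x(t)\|\le Ce^{-\nu t}\|x(0)\|$$

*from every initial state, with inter-execution times at least $\tau$.*

*Proof.* Integration over a hold of length $s$ gives

$$\det M(s)=1+se^s-a(e^s-1).$$

This function and $e^{(1-a)s}$ have the same value and the same derivative at $0$. Their second derivatives satisfy $e^s(s+2-a)\ge(1-a)^2e^{(1-a)s}$ for $s\ge0$ and $0\le a\le\frac32$. Hence $\det M(s)\ge e^{-2\mu s}$, and so $\|\Phi(t)\|^2\ge\det\Phi(t)\ge e^{-2\mu t}$.

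At $a=1$, take $\zeta=\mathrm i$, $v=(1,\mathrm i)^\top$ and $\ell=\frac12(1,-\mathrm i)$. Then $d=(1+\mathrm i)/2$, and (12) gives $c_*=(4-\pi)/(16\pi)>0$. Fix a positive $c$ below this value. By Remark 1, one choice of $\theta$ and $h$ works for all $a$ near $1$, with $\eta(0)=V(x(0))$ when $x(0)\ne0$. It remains to take $\delta$ small enough that $\mu+ch\ge ch/2=:\nu$. ∎

For $a$ slightly below $1$, the dynamic ETM thus stabilizes a loop that is unstable under continuous feedback and under every fixed schedule.

## 5. Conclusion

For linear systems, the margin of a dynamic ETM can be zero or negative, because $\eta$ stores the benefit of helpful holds and spends it on harmful ones. Under (H1)–(H3), this is governed by a threshold on $\lambda+1/(2\theta)$. Under (D), the same mechanism with a time-out approaches the best first-order gain in decay rate that any schedule can deliver.

We have not treated equality in Theorem 3, nonlinear plants, or disturbances. The largest admissible $|\sigma|$ without a time-out also remains to be determined.

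## Appendix

### A.1. Proof of Theorem 3, part 2

Choose $j$ with $m_j>0$ and $2\nu:=\lambda+\frac1{2\theta}-2\mu_j>0$. Write $x=x_-+x_j+x_+$, where $x_j\in E_j$, and $x_-$ and $x_+$ collect the slower and faster modes. Use a Euclidean norm in which the modes are orthogonal and $\|e^{Ft}x\|=e^{-\mu_lt}\|x\|$ on each $E_l$. Set

$$\mathcal C_\delta=\{x\ne0:\ \|x_\pm\|\le\delta\|x_j\|\},\qquad w=\eta/\|x_j\|^2 .$$

Fix $\delta,c_0>0$ such that $g\ge c_0V$ on $\mathcal C_{3\delta}$. The constants below do not depend on $\sigma$ or on the solution.

*One hold.* Suppose that $x(t_i)\in\mathcal C_{2\delta}$, $b(t_i)>0$, and $w_i:=w(t_i)\le\bar w$, where $\bar w$ is small. Write $\eta_i,q_i$ for the values at $t_i$. The inequality $b(t_i)>0$ gives

$$|\sigma|q_i<\eta_i/\theta,\qquad\text{hence}\qquad |\sigma|=O(w_i). \tag{14}$$

With the input frozen, $x$ stays in $\mathcal C_{3\delta}$ for a fixed short time. On that time interval, shortened if necessary, (2) and (4) give

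$$\tfrac{d}{dt}(p-b)=g+O(s+w_i)V\ge c_0V/2 .$$

Since $b(t_i)=O(w_iV)$, the hold ends by a transversal crossing after a time $\tau=O(w_i)$.

During the hold, $0\le p\le b\le\eta/\theta$, so $\dot\eta=O(\eta_i)$. By (4) and (14),

$$\int_{t_i}^{t_{i+1}}p\,dt=\frac\tau2\big(1+O(\tau)\big)\,b(t_{i+1})=\frac\tau2\Big(\frac{\eta_i}\theta+\sigma q_i\Big)+O(\tau^2\eta_i).$$

Therefore

$$\eta(t_{i+1})=\eta_i\Big(1-\Big(\lambda+\frac1{2\theta}\Big)\tau+O(\tau^2)\Big)+\frac{\tau\sigma q_i}2 .$$

The last term is nonpositive, and $\|x_j\|^2$ is multiplied by $1-2\mu_j\tau+O(\tau^2)$. For small $\bar w$ we obtain

$$w_{i+1}\le w_ie^{-\nu\tau}. \tag{15}$$

Also $\|e\|=O(\bar w\|x\|)$ on the hold. By (H1), after decreasing $\bar w$, the ratio $\|x_+\|/\|x_j\|$ has negative derivative whenever it equals $\delta$. The ratio $\|x_-\|/\|x_j\|$ has positive derivative whenever it equals $\delta$.

*A solution that stays in the cone.* Fix a unit vector $v\in E_j$. Consider the initial states $v+\xi$, where $\xi$ ranges over the closed ball of radius $\delta$ in the sum of the slower modes. Choose $\eta(0)$ so that $\rho(0)=r$. For small $r$, all these states have $w_0\le\bar w$.

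If $\sigma=0$, all these solutions are complete by Lemma 1. If $\sigma<0$ and one of them is not complete, we are done. So assume that all are complete.

Suppose that each of them leaves $\mathcal C_\delta$. It can do so only through the face $\|x_-\|=\delta\|x_j\|$, which it crosses strictly. If there is no slower mode, this is already impossible. Otherwise, finitely many holds begin no later than the exit time, and each ends transversally. The solution up to slightly after its exit, and the exit time itself, therefore depend continuously on $\xi$.

The map sending $\xi$ to the value of $x_-/\|x_j\|$ at exit is then a continuous retraction of the ball onto its boundary. No such retraction exists.

Hence some solution stays in $\mathcal C_\delta$ for all time. By (15), $w_i\le w_0e^{-\nu t_i}\to0$, so its inter-execution times tend to zero. By (14), this is possible only if $\sigma=0$. Both assertions follow. ∎

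### A.2. Proof of Theorem 6

The case $x(0)=0$ is trivial. Otherwise $x$ never vanishes when $h$ is small, by (4). Constants in $O(\cdot)$ depend only on the system and on $V$.

*Estimates for arbitrary holds of length at most $h$.* Put $\beta=U^{1/2}/|z|$. We have $\dot z=\zeta z+\ell Ge$ and $\|e\|=O(h\|x\|)$. As long as $\beta\le2$, relations (4) and (10) give, almost everywhere,

$$\dot\varphi=\omega+O(h),\qquad \dot\beta\le-\delta_0\beta+O(h),\qquad \frac pV=s\big(\gamma(\varphi)+O(h+\beta)\big). \tag{16}$$

Thus, if $\beta(T)\le1$ and $h$ is small,

$$\beta(t)\le\beta(T)e^{-\delta_0(t-T)}+O(h)\le2\qquad(t\ge T). \tag{17}$$

Let $L=2\pi/\omega$ if $\omega>0$, and $L=1$ if $\omega=0$. The function $\gamma^-$ is Lipschitz. Hence, after time $T$, every interval $I$ of length $L$ and every hold $H$ of length $\tau$ satisfy

$$\int_I\gamma^-(\varphi)\,dt=4c_*L+O(h),\qquad \int_Hs\,\gamma^-(\varphi)\,dt=\frac\tau2\int_H\gamma^-(\varphi)\,dt+O(\tau^3). \tag{18}$$

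The holds cut by the endpoints of $I$ contribute $O(h^2)$ to $\int_Is\gamma^-\,dt$.

*Part 1.* Here (17) holds with $T=0$. By (18), $\int_Is\gamma^-\,dt\le2c_*hL+O(h^2)$. By (10) and (16),

$$\frac d{dt}\ln V\ge-2\mu-s\gamma^-(\varphi)-C(\beta^2+h^2).$$

Finally, (17) gives $\int_0^t\beta^2\le C+Ch^2t$. Integration proves part 1.

*Part 2.* For the chosen parameters, $\dot W=-\lambda W-(1-\sigma)D$, which gives the decay estimate. Direct computation also gives

$$\frac bW=\frac\rho\theta-2ch(1-\rho)+\sigma\frac DW, \tag{19}$$

$$\dot\rho=-2ch(1-\rho)-\frac pW+\big(\rho+\sigma(1-\rho)\big)\frac DW\ \ge\ \rho\Big(\frac DW-\frac1\theta\Big), \tag{20}$$

where the inequality uses $p\le b$.

Fix $0<\varepsilon\le(c_*-c)/4$. We choose $\theta$ large and then $h_0$ small. It suffices to show that, as long as the solution exists,

$$b/W\ge\varepsilon h/2. \tag{21}$$

Indeed, the solution is then never blocked, and $p/W\le Cs$ bounds each inter-execution time below by a fixed multiple of $h$.

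Let $T$ be the first time, possibly infinite, at which $D\le2V/\theta$. Assume

$$\rho(0)\ge C_0h,\qquad C_0=\theta(\chi c/\mu+2\varepsilon),\qquad C_0h\le\tfrac12 .$$

Before $T$, (20) shows that $\dot\rho\ge0$ whenever $\rho\le\frac12$. Thus $\rho\ge C_0h$ up to $T$, and there $b/W\ge C_0h/\theta-\chi|\sigma|=2\varepsilon h$. If $T$ is finite, then $\chi\ge2\mu$ gives

$$\rho(T)\ge\bar\rho:=\theta h(2c+2\varepsilon).$$

In the setting of Remark 1 we have $T=0$, and we simply take $C_0=\theta(2c+2\varepsilon)$.

By (10) and (17), $\beta=O(\theta^{-1/2}+h)$ after $T$. We can therefore choose $\theta$ and $h_0$ so that, for $t\ge T$,

$$\Big|\frac pV-s\gamma(\varphi)\Big|\le\varepsilon s,\qquad |\sigma|\frac DW\le\frac{\varepsilon h}2,\qquad (2c+2\varepsilon)e^{-L/\theta}\ge2c+\varepsilon . \tag{22}$$

Unless $D$ is identically zero, we also require $\theta\ge1/(2\mu)$.

We claim that $\rho\ge\bar\rho e^{-L/\theta}$ after $T$. By (19) and (22), this implies (21).

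Suppose the claim fails at some time, and let $T_1\ge T$ be the last earlier time with $\rho=\bar\rho$. Since $\dot\rho\ge-\rho/\theta$, the solution exists on $I=[T_1,T_1+L]$ and satisfies there

$$\theta h(2c+\varepsilon)\le\rho\le\bar\rho=\rho(T_1). \tag{23}$$

For small $h$, (19) then gives $0<b/W\le3\varepsilon h$ on $I$. Using $p\le b$ where $\gamma\ge0$, and (22) where $\gamma<0$, we get

$$p/W\le-(1-\bar\rho)\,s\gamma^-(\varphi)+3\varepsilon h\qquad\text{on }I. \tag{24}$$

A hold contained in $I$ and shorter than $h$ ends with $p=b>0$. By (22), $\gamma>-\varepsilon$ at its end, so $\gamma^-\le2\varepsilon$ throughout it when $h$ is small. Every other hold contained in $I$ has length exactly $h$. Hence (18) yields

$$\int_Is\gamma^-(\varphi)\,dt\ge(2c_*-\varepsilon)hL-O(h^2).$$

The term containing $D$ in (20) is nonnegative on $I$, since either $D=0$ or $\rho\ge2c\theta h\ge|\sigma|$. Integrating (20) and using (24), we obtain

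$$\rho(T_1+L)-\rho(T_1)\ge\big(2(c_*-c)-4\varepsilon\big)hL-O(\theta h^2)>0$$

for small $h$. This contradicts (23), and proves part 2.

*The expansion of $\mu(h)$.* Part 1 gives $\mu(h)\le\mu+c_*h+Ch^2$. If $c_*>0$, part 2 gives the matching lower bound. If $c_*=0$, periodic sampling with periods tending to zero gives $\mu(h)\ge\mu$. ∎
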